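\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\BR}{\mathbb{R}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\SFS}{\mathsf{S}}
\newcommand{\SFP}{\mathsf{P}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\title{Distributional Computational Graphs:\\ Sharp Error Bounds for Unbounded Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

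\begin{document}
\maketitle

\begin{abstract}
A probability distribution can be pushed through a Lipschitz computational graph by keeping $2^n$ atoms at each vertex, chosen by repeated splitting at conditional means. Hallqvist Elias, Selby and Stanley-Marbell bounded the resulting Wasserstein-1 error in terms of the diameters of the quantized inputs. We prove a bound that implies theirs and, unlike theirs, tends to zero for all integrable inputs.

For inputs with a finite $p$-th moment the worst-case error has exact order $\rho_p^n$, where $\rho_p+\rho_p^{p/(p-1)}=1$. For sub-Gaussian inputs it has exact order $n^{1/4}2^{-n}$. For independent log-concave inputs every graph has error $O(2^{-n})$, the optimal rate. The proofs rest on an exact formula for the worst-case compression error.
\end{abstract}

\noindent\textbf{Keywords:} Wasserstein distance, quantization, computational graphs, mean splitting.\par
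\noindent\textbf{MSC (2020):} Primary 60E15, 65C20; Secondary 60G42, 65C30.

\section{Introduction}
When the inputs of a program are random, the object to be computed is the law of its output. One way to do this without sampling is to regard the program as a directed acyclic graph and to store a discrete distribution at each vertex. An operation with several arguments multiplies the number of atoms, so intermediate results have to be compressed. The accuracy of the method depends on how much these compressions lose.

Hallqvist Elias, Selby and Stanley-Marbell~\cite{HSS} formalized this procedure under the name of distributional computational graphs. They use the quantizer of Bilgin et al.~\cite{BHSS}, which splits a distribution at its mean, repeats this on both parts for $n$ rounds, and collapses each cell to its mean. In the notation recalled below, their main result \cite[Theorem~1.1]{HSS} is
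\begin{equation}\label{e.old}
W_1(\mu_\Delta,\mu_\Delta^{(n),c})\le\sum_{s\in\SFS}\sum_{\gamma\in\SFP(s,\Delta)}
\Big(W_1(\mu_s,\mu_s^{(n)})+\frac{3|\gamma|}{2^n}\diam(\supp\mu_s^{(n)})\Big)L_\gamma .
\end{equation}
This gives the optimal rate $2^{-n}$ for compactly supported inputs. For other inputs the diameter grows with $n$. In the Gaussian case the right-hand side has order $\sqrt n\,2^{-n}$. For a Pareto input of index $a\in(1,2]$ the largest atom of $\mu_s^{(n)}$ is $(a/(a-1))^{n+1}$, and the right-hand side does not tend to zero. The diameter enters through the estimate $W_1(\mu,\mu^{(n)})\le 2^{-n-1}\diam(\supp\mu)$ of~\cite{BHSS}. Improving that estimate for general discrete $\mu$ is posed as an open problem in \cite[Remark~2.1]{HSS}.

The quantizer itself has a longer history. It is the martingale of Dubins~\cite{Dubins} and Simons~\cite{Simons}. Its splitting rule is also the maximum error rule of the sandwich algorithm~\cite{Rote}, applied to the convex function $x\mapsto\BE(X-x)_+$. Zhang, Ramdas and Wang~\cite[Lemma~5.6]{ZRW} showed that the mean squared error decays at some exponential rate under a moment of order $2+\delta$. Zhang and Luo~\cite[Theorem~18]{ZL} found the best such rate for bounded variables. For the Wasserstein-1 error, \cite[Theorem~1.1]{BHSS} gives a bound in terms of the iterated tail means of the distribution. These can be computed for an explicit input, but are generally unknown at an interior vertex.

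For \emph{optimal} quantizers, Pag\`es and Sagna~\cite{PS} control repeated quantization in two steps. Quantization is a conditional expectation and so does not increase moments, and Pierce's lemma turns a moment bound into an error inversely proportional to the number of atoms. We borrow this strategy. The difficulty is that Pierce's lemma fails for mean splitting under every finite moment assumption, as we show, and we have to determine what replaces it.

Our contributions are the following.
\begin{enumerate}
\item We find the exact worst-case compression error for a given mean and range, and extend the estimate to unbounded distributions.
\item We strengthen \eqref{e.old} and obtain matching upper and lower rates under moment and tail assumptions.
\item We prove the rate $2^{-n}$ for every Lipschitz graph with independent log-concave inputs.
\item We bound the error of a compressed Euler--Maruyama scheme linearly in the number of steps.
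\end{enumerate}

The article proceeds as follows.
\begin{enumerate}
\item Section~\ref{s.def} fixes the notation and the model.
\item Section~\ref{s.upper} proves the compression estimate and the general upper bounds.
\item Section~\ref{s.lower} constructs graphs that attain them.
\item Sections~\ref{s.lc} and~\ref{s.em} treat log-concave inputs and the Euler--Maruyama scheme.
\item Section~\ref{s.disc} comments on the assumptions and on what remains open.
\end{enumerate}

\subsection{Main result}
Consider a computational graph with sources $\SFS$ and terminal vertex $\Delta$. Each vertex $v\notin\SFS$ carries a function $f_v$ with Lipschitz constant $L_v$ for the $\ell^1$-norm. Write $\SFP(s,\Delta)$ for the set of directed paths from $s$ to $\Delta$, $|\gamma|$ for the number of edges of a path, and $L_\gamma=\prod_{(u,v)\in\gamma}L_v$. The inputs have laws $\mu_s$ with finite mean, and their quantizations are $\mu_s^{(n)}$. The exact output has law $\mu_\Delta$ and the compressed-and-quantized output has law $\mu_\Delta^{(n),c}$; see Definition~\ref{d.cq}.

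For an integrable $X\sim\mu$, $n\ge1$ and $\theta\in[\frac12,1]$, put
\begin{equation}\label{e.Lambda}
\Lambda_{n,\theta}(\mu)=\inf_{x\in\BR,\,R\ge0}
\Big\{4\theta^{n+1}\BE|X-x|+2(1-\theta)^{n+1}R+4\,\BE\big(|X-x|-R\big)_+\Big\}.
\end{equation}

\begin{theorem}\label{t.main}
For every computational graph, all finite-mean inputs (independent or not), all $n\ge1$ and all $\theta\in[\frac12,1]$,
\begin{equation}\label{e.main}
W_1(\mu_\Delta,\mu_\Delta^{(n),c})\le\sum_{s\in\SFS}\sum_{\gamma\in\SFP(s,\Delta)}
\Big(W_1(\mu_s,\mu_s^{(n)})+|\gamma|\,\Lambda_{n,\theta}(\mu_s^{(n)})\Big)L_\gamma .
\end{equation}
Moreover, $W_1(\mu_s,\mu_s^{(n)})$ and $\Lambda_{n,\theta}(\mu_s^{(n)})$ are both at most $\Lambda_{n,\theta}(\mu_s)$.
\end{theorem}

\begin{remark}
Taking $[x-R,x+R]$ to be the convex hull of the support gives
\[
\Lambda_{n,1/2}(\mu_s^{(n)})\le 3\cdot2^{-n-1}\diam(\supp\mu_s^{(n)}),
\]
so \eqref{e.main} implies \eqref{e.old}. For $\theta<1$, letting first $n$ and then $R$ tend to infinity in \eqref{e.Lambda} shows that $\Lambda_{n,\theta}(\mu_s)\to0$. Hence the bound \eqref{e.main} tends to zero for all finite-mean inputs.
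\end{remark}

The parameter $\theta$ is what yields sharp rates. For $p\in(1,\infty]$ let $p'\in[1,\infty)$ be the conjugate exponent, and let $\rho_p\in[\frac12,1)$ be the solution of
\[
\rho_p+\rho_p^{\,p'}=1 .
\]
Thus $\rho_\infty=\frac12$ and $\rho_2=(\sqrt5-1)/2$. For $\alpha>0$ let $\|X\|_{\psi_\alpha}=\sup_{q\ge1}q^{-1/\alpha}\|X\|_q$. This is the sub-exponential norm when $\alpha=1$ and the sub-Gaussian norm when $\alpha=2$.

\begin{theorem}\label{t.rates}
Consider either of the following choices of a norm and a rate:
\begin{enumerate}
\item[(a)] $\|\cdot\|=\|\cdot\|_p$ with $p\in(1,\infty]$, and $r_n=\rho_p^n$;
\item[(b)] $\|\cdot\|=\|\cdot\|_{\psi_\alpha}$ with $\alpha>0$, and $r_n=n^{1/(2\alpha)}2^{-n}$.
\end{enumerate}
Let $\sigma_s=\inf_x\|X_s-x\|$, where $X_s\sim\mu_s$. In the setting of Theorem~\ref{t.main}, if the $\sigma_s$ are finite, then
\begin{equation}\label{e.rates}
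W_1(\mu_\Delta,\mu_\Delta^{(n),c})\le C\,r_n\sum_{s\in\SFS}\sum_{\gamma\in\SFP(s,\Delta)}(|\gamma|+1)\,\sigma_sL_\gamma .
\end{equation}
Conversely, take the graph whose only operation is $\max(x_1,x_2,x_3)$. For every $n\ge1$ there are independent inputs with $\sigma_s\le1$ and $\mu_s^{(n)}=\mu_s$ such that
\begin{equation}\label{e.lower}
W_1(\mu_\Delta,\mu_\Delta^{(n),c})\ge c\,r_n .
\end{equation}
In case (a) one can take $C=10$ and $c=\frac17\e^{-(p')^2}$. In case (b) the constants depend only on $\alpha$.
\end{theorem}

\begin{remark}
The inputs in \eqref{e.lower} are represented exactly, so the whole error is caused by one compression. With $N=2^n$ atoms and inputs of bounded variance, the worst-case error has order $N^{-0.694\ldots}$. This lies strictly between the Monte Carlo rate $N^{-1/2}$ and the rate $N^{-1}$ of optimal quantization. The linear dependence on $|\gamma|$ is discussed in Remark~\ref{r.depth}.
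\end{remark}

By part (b), even sub-Gaussian tails do not give a uniform bound of order $2^{-n}$. A mild lower bound on the input densities does.

\begin{assumption}\label{a.reg}
The inputs are independent. For each $s\in\SFS$ there is $\kappa_s>0$ such that one of the following holds:
\begin{enumerate}
\item[(i)] $\mu_s$ is supported in an interval of length $\kappa_s$;
\item[(ii)] $\mu_s$ is absolutely continuous, and its distribution function satisfies $2F_s(1-F_s)\le\kappa_sF_s'$ almost everywhere.
\end{enumerate}
\end{assumption}

Every log-concave density satisfies (ii), with $1/\kappa_s$ equal to its value at the median. Indeed, $F_s$ and $1-F_s$ are then log-concave, so $F_s'/F_s$ is non-increasing and $F_s'/(1-F_s)$ is non-decreasing.

\begin{theorem}\label{t.lc}
Under Assumption~\ref{a.reg}, for every computational graph and every $n\ge1$,
\[
W_1(\mu_\Delta,\mu_\Delta^{(n),c})\le\frac{270}{2^n}\sum_{s\in\SFS}\sum_{\gamma\in\SFP(s,\Delta)}17^{|\gamma|}\kappa_sL_\gamma .
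\]
\end{theorem}

This extends \cite[Corollary~3.1]{HSS} from compactly supported inputs to, for example, Gaussian and exponential ones. If $\mu_\Delta$ is absolutely continuous, Zador's theorem \cite[Theorem~6.2]{GL} says that every measure with at most $2^n$ atoms is at distance at least $c(\mu_\Delta)2^{-n}$ from it. The rate is therefore optimal.

\section{Notation and Definitions}\label{s.def}
We write $x_+=\max(x,0)$. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Directed acyclic graphs}
Let $G=(V,E)$ be a finite directed acyclic graph and let $\inn(v)=\{u:(u,v)\in E\}$. The sources are the vertices with $\inn(v)=\emptyset$. We assume that every vertex has a directed path to a fixed vertex $\Delta\notin\SFS$. A computational graph consists of $G$ and Lipschitz functions $f_v:\BR^{\inn(v)}\to\BR$ for $v\notin\SFS$. We set
\[
\Gamma(u,v)=\sum_{\gamma\in\SFP(u,v)}L_\gamma ,
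\]
where the empty path has weight $1$, so that $\Gamma(v,v)=1$.

\subsection{Wasserstein distance}
The distance $W_1(\mu,\nu)$ is the infimum of $\BE|X-Y|$ over all couplings of $\mu$ and $\nu$. On the line it equals the $L^1$-distance between the distribution functions. The infimum is attained whenever $Y$ is a non-decreasing function of $X$.

\subsection{Quantization and compression}
Let $X\sim\mu$ be integrable. The only cell of depth $0$ is $\BR$. A cell $I$ of depth $k$, with $m=\BE[X\mid X\in I]$, produces the cells $I\cap(-\infty,m)$ and $I\cap[m,\infty)$ of depth $k+1$. Cells of probability zero are discarded. We let $T(X,n)$ be the conditional expectation of $X$ given its cell of depth $n$, and we let $\mu^{(n)}$ be the law of $T(X,n)$. Since $T(X,n)$ is a non-decreasing function of $X$,
\[
\err_n(\mu):=W_1(\mu,\mu^{(n)})=\BE|X-T(X,n)| .
\]
We also write $\err_n(X)$ and $\Lambda_{n,\theta}(X)$ for the values at the law of $X$.

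We extend $\err_n$ to finite measures by $\err_n(\lambda\mu)=\lambda\err_n(\mu)$ for $\lambda\ge0$. If $\nu$ has barycenter $m$, let $\nu_-$ and $\nu_+$ be its unnormalized restrictions to $(-\infty,m)$ and $[m,\infty)$. Then
\begin{align}
\err_n(\nu)&=\err_{n-1}(\nu_-)+\err_{n-1}(\nu_+), && n\ge1,\label{e.rec}\\
\err_n(\nu)&\le2\int|y-x|\dd\nu(y), && n\ge0,\ x\in\BR.\label{e.trivial}
\end{align}
The second line holds because conditional expectation is a contraction of $L^1$.

\subsection{Distributional computational graphs}
\begin{definition}\label{d.cq}
Given integrable inputs $X_s\sim\mu_s$, the exact values are $X_v=f_v((X_u)_{u\in\inn(v)})$. The compressed-and-quantized values are $\widehat X_s=T(X_s,n)$ for $s\in\SFS$ and, for $v\notin\SFS$,
\[
Z_v=f_v\big((\widehat X_u)_{u\in\inn(v)}\big),\qquad
\widehat X_v=\begin{cases}T(Z_v,n)&\text{if $Z_v$ has more than $2^n$ atoms,}\\ Z_v&\text{otherwise.}\end{cases}
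\]
The laws of $X_\Delta$ and $\widehat X_\Delta$ are denoted by $\mu_\Delta$ and $\mu_\Delta^{(n),c}$.
\end{definition}

This is the recursion analyzed in \cite[Section~3.1]{HSS}. Our upper bounds do not depend on the rule that decides where to compress, and they are all proved for the larger quantity $\BE|X_\Delta-\widehat X_\Delta|$.

\section{Upper Bounds for General Computational Graphs}\label{s.upper}
We first estimate a single compression. We then show that the estimate is stable under the operations of the graph.

\subsection{The error of one compression}
\begin{lemma}\label{l.key}
Let $\nu$ be a finite measure with finite first moment. For all $a\le b$, $\theta\in[0,1]$ and $n\ge0$,
\begin{equation}\label{e.key}
\err_n(\nu)\le\int\Big(2\theta^{n+2}(y-a)+2(1-\theta)^{n+2}(b-y)+4\dist(y,[a,b])\Big)\dd\nu(y).
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $n$. We may assume that $\nu$ is a probability measure, with mean $m$. Put
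\[
A=m-a,\quad B=b-m,\quad Q=\int\dist(y,[a,b])\dd\nu,\quad D=\int(y-m)_+\dd\nu=\int(m-y)_+\dd\nu.
\]
The claim is that $\err_n(\nu)\le2\theta^{n+2}A+2(1-\theta)^{n+2}B+4Q$.

If $B\le0$, then $A\ge0$, and \eqref{e.trivial} gives
\[
\err_n(\nu)\le2\int|y-b|\dd\nu=2B+4\int(y-b)_+\dd\nu\le2(1-\theta)^{n+2}B+4Q .
\]
The case $A\le0$ is symmetric, so assume $A,B>0$. The convex function $\theta\mapsto\theta^{n+2}A+(1-\theta)^{n+2}B$ is minimized at the point where
\begin{equation}\label{e.balance}
\theta^{n+1}A=(1-\theta)^{n+1}B=:h,
\end{equation}
and its minimum is $\theta h+(1-\theta)h=h$. Fix this $\theta$. It suffices to show that $\err_n(\nu)\le2h+4Q$.

If $n=0$, then $\theta(b-a)=B$. Hence $(y-m)_+\le\theta(y-a)+\dist(y,[a,b])$ for all $y$, by convexity on $[a,b]$ and by inspection outside. Integration gives $\err_0(\nu)=2D\le2h+2Q$.

If $n\ge1$, let $\lambda=\nu_-(\BR)$. Apply the induction hypothesis, with the same $\theta$, to $\nu_-$ with the interval $[a,m]$ and to $\nu_+$ with the interval $[m,b]$. The two distance integrals add up to $Q$, so \eqref{e.rec} gives
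\begin{equation}\label{e.step}
\begin{split}
\tfrac12\err_n(\nu)&\le\theta^{n+1}(\lambda A-D)+(1-\theta)^{n+1}D\\
&\quad+\theta^{n+1}D+(1-\theta)^{n+1}\big((1-\lambda)B-D\big)+2Q .
\end{split}
\end{equation}
The terms containing $D$ cancel. By \eqref{e.balance}, what remains is $\lambda h+(1-\lambda)h+2Q$.
\end{proof}

For compactly supported measures the lemma is exact.

\begin{theorem}\label{t.exact}
Let $a<m<b$ and $n\ge0$. Over all probability measures $\mu$ on $[a,b]$ with mean $m$,
\[
\sup_\mu W_1(\mu,\mu^{(n)})=2\Big((m-a)^{-\frac1{n+1}}+(b-m)^{-\frac1{n+1}}\Big)^{-(n+1)}.
\]
The supremum is the same over finitely supported measures on $(a,b)$.
\end{theorem}

\begin{proof}
Define $\theta$ and $h$ by \eqref{e.balance}. Since $(h/A)^{1/(n+1)}+(h/B)^{1/(n+1)}=1$, the right-hand side equals $2h$. Lemma~\ref{l.key} gives the upper bound.

We show by induction that finitely supported measures on $(a,b)$ come arbitrarily close to it. For $n=0$, take two atoms tending to $a$ and $b$. For $n\ge1$, put $D=h/(\theta^n+(1-\theta)^n)$, $m_-=m-D/\theta$ and $m_+=m+D/(1-\theta)$. By \eqref{e.balance} we have $a<m_-<m<m_+<b$ and
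\[
\theta^n(m_--a)=(1-\theta)^n(m-m_-),\qquad\theta^n(m_+-m)=(1-\theta)^n(b-m_+).
\]
Thus the same $\theta$ is the minimizer at level $n-1$ for both triples $(a,m_-,m)$ and $(m,m_+,b)$. Take nearly extremal measures for these triples, and mix them with weights $\theta$ and $1-\theta$. The mixture has mean $m$, so its first split separates the two components. Therefore \eqref{e.step}, with $Q=0$, is arbitrarily close to an equality.
\end{proof}

By homogeneity and the arithmetic--geometric mean inequality, every finite measure $\nu$ on $[a,b]$ satisfies
\begin{equation}\label{e.geo}
\err_n(\nu)\le2^{-n}\Big(\int(y-a)\dd\nu\int(b-y)\dd\nu\Big)^{1/2}.
\end{equation}
(If one of the integrals vanishes, $\nu$ is concentrated at a point.)

\begin{lemma}\label{l.Lambda}
Fix $n\ge1$ and $\theta\in[\frac12,1]$, and write $\Lambda=\Lambda_{n,\theta}$. For integrable random variables:
\begin{enumerate}
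\item[(i)] $\err_n(Z)\le\Lambda(Z)$;
\item[(ii)] $\Lambda(T(Z,n))\le\Lambda(Z)$;
\item[(iii)] $\Lambda(f(Y_1,\dots,Y_k))\le L\sum_i\Lambda(Y_i)$ if $f$ is $L$-Lipschitz for the $\ell^1$-norm.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $Z\sim\nu$ have mean $m$, and let $D=\BE(Z-m)_+$. Given $x$ and $R$, put $R'=R+|m-x|$. Apply Lemma~\ref{l.key} at level $n-1$ to $\nu_+$ with $[m,m+R']$ and parameter $\theta$, and to $\nu_-$ with $[m-R',m]$ and parameter $1-\theta$. Adding the two bounds gives
\[
\err_n(Z)\le4\big(\theta^{n+1}-(1-\theta)^{n+1}\big)D+2(1-\theta)^{n+1}R'+4\,\BE(|Z-m|-R')_+ .
\]
Both $D=\frac12\BE|Z-m|$ and $|m-x|$ are at most $\BE|Z-x|$, and $|Z-m|-R'\le|Z-x|-R$. The right-hand side is therefore at most the expression in braces in \eqref{e.Lambda}.

(ii) For fixed $x$ and $R$, that expression is the expectation of a convex function of the random variable. The claim follows from the conditional Jensen inequality.

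(iii) Given pairs $(x_i,R_i)$ for the $Y_i$, use $x=f(x_1,\dots,x_k)$ and $R=L\sum_iR_i$. Then $|f(Y)-x|\le L\sum_i|Y_i-x_i|$, and hence $(|f(Y)-x|-R)_+\le L\sum_i(|Y_i-x_i|-R_i)_+$.
\end{proof}

\subsection{Propagation through the graph}
We use a path expansion of the same kind as \cite[Lemmas~3.1 and~3.2]{HSS}.

\begin{lemma}\label{l.paths}
Suppose that $y_s\le z_s$ for $s\in\SFS$, and that $y_v\le z_v+L_v\sum_{u\in\inn(v)}y_u$ for $v\notin\SFS$. Then $y_v\le\sum_{w\in V}z_w\Gamma(w,v)$ for all $v$.
\end{lemma}

\begin{proof}
Sorting paths by their last edge gives $\Gamma(w,v)=L_v\sum_{u\in\inn(v)}\Gamma(w,u)$ for $v\notin\SFS$ and $w\ne v$. The claim follows by induction along a topological order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}]
By Lemma~\ref{l.Lambda}(ii) and (iii), for $v\notin\SFS$,
\[
\Lambda(\widehat X_v)\le\Lambda(Z_v)\le L_v\sum_{u\in\inn(v)}\Lambda(\widehat X_u).
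\]
Lemma~\ref{l.paths} and Lemma~\ref{l.Lambda}(i) then give
\[
\err_n(Z_v)\le\Lambda(Z_v)\le\sum_{s\in\SFS}\Lambda(\mu_s^{(n)})\Gamma(s,v).
\]
Now let $y_v=\BE|X_v-\widehat X_v|$. We have $y_s=\err_n(\mu_s)$ at the sources, and elsewhere
\begin{equation}\label{e.y}
y_v\le\err_n(Z_v)+\BE|X_v-Z_v|,\qquad\BE|X_v-Z_v|\le L_v\sum_{u\in\inn(v)}y_u .
\end{equation}
A second application of Lemma~\ref{l.paths} yields
\[
y_\Delta\le\sum_{s\in\SFS}\err_n(\mu_s)\Gamma(s,\Delta)+\sum_{s\in\SFS}\Lambda(\mu_s^{(n)})\sum_{v\notin\SFS}\Gamma(s,v)\Gamma(v,\Delta).
\]
A path $\gamma\in\SFP(s,\Delta)$ visits exactly $|\gamma|$ vertices outside $\SFS$, so the innermost sum is $\sum_\gamma|\gamma|L_\gamma$. This proves \eqref{e.main}. The last assertion of the theorem is Lemma~\ref{l.Lambda}(i) and (ii).
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{t.rates}]
The functional $\Lambda_{n,\theta}$ is translation invariant and positively homogeneous. It is therefore enough to find one $\theta$ such that $\Lambda_{n,\theta}(X)\le Cr_n$ whenever $\|X\|\le1$. We take $x=0$ in \eqref{e.Lambda} and use $(|X|-R)_+\le|X|^qR^{1-q}$ for $q\ge1$.

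(a) Let $\theta=\rho_p$. For $p<\infty$ take $R=\theta^{-(n+1)/(p-1)}$. Since $1-\theta=\theta^{p'}$, both $(1-\theta)^{n+1}R$ and $R^{1-p}$ equal $\theta^{n+1}$. Thus $\Lambda_{n,\theta}(X)\le10\rho_p^{n+1}$. For $p=\infty$ the same bound follows with $R=1$.

(b) Let $q=n+1$ and $R=4q^{1/\alpha}$, and define $\theta\ge\frac12$ by $(\theta/(1-\theta))^{n+1}=R$. Then
\[
\theta^{n+1}=(1-\theta)^{n+1}R=\sqrt R\,\big(\theta(1-\theta)\big)^{(n+1)/2}\le q^{1/(2\alpha)}2^{-n}.
\]
Also $\BE(|X|-R)_+\le q^{q/\alpha}R^{-n}=q^{1/\alpha}4^{-n}$. Hence $\Lambda_{n,\theta}(X)\le C(\alpha)r_n$.
\end{proof}

Since $\rho_p^{p'}=1-\rho_p\le\frac12$, the proof of (a) also gives
\begin{equation}\label{e.pierce}
\err_n(Z)\le10\,\rho_p^n\|Z\|_p\le10\cdot2^{-n(1-1/p)}\|Z\|_p .
\end{equation}
This lets us go beyond Lipschitz operations, as asked in \cite[Section~5.1]{HSS}. In particular, multiplication is allowed.

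\begin{corollary}\label{c.poly}
Suppose that the inputs have finite moments of all orders. In place of the Lipschitz condition, suppose that for some $L$ and $k$ all operations satisfy
\[
|f_v(x)-f_v(y)|\le L(1+\|x\|_1+\|y\|_1)^k\|x-y\|_1 .
\]
Then $W_1(\mu_\Delta,\mu_\Delta^{(n),c})=O(2^{-(1-\epsilon)n})$ for every $\epsilon\in(0,1)$.
\end{corollary}

\begin{proof}
The $f_v$ grow polynomially and $T(\cdot,n)$ does not increase $L^p$-norms. Hence every moment of $X_v$, $Z_v$ and $\widehat X_v$ is bounded uniformly in $n$. Call a sequence of random variables small if its $L^1$-norm is $O(2^{-(1-\epsilon)n})$ for every $\epsilon\in(0,1)$. By \eqref{e.pierce}, $X_s-\widehat X_s$ and $Z_v-\widehat X_v$ are small. If $D$ is small and all moments of $D$ and $W$ are bounded, then $WD$ is small, because
\[
\BE|WD|\le(\BE|D|)^{1-\epsilon}\big(\BE[|W|^{1/\epsilon}|D|]\big)^\epsilon .
\]
Induction along a topological order now shows that $X_v-\widehat X_v$ is small for every $v$.
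\end{proof}

\section{Lower Bounds}\label{s.lower}
We construct a distribution for which each split of the upper tail removes only one atom. The first lemma realizes it as the output of a graph.

\begin{lemma}\label{l.chain}
Let $n\ge1$, let $d_0=1$ and $d_1,\dots,d_n>0$, and put
\[
P_j=\prod_{i<j}\frac{d_i}{d_i+d_{i+1}} .
\]
There are independent $X_1,X_2,X_3$ with $T(X_i,n)=X_i$ such that $Z=\max(X_1,X_2,X_3)$ has more than $2^n$ atoms and
\[
\err_n(Z)\ge P_nd_n,\qquad\|X_i\|_q\le2\sum_{j=0}^nd_jP_j^{1/q}\quad\text{for all }q\in[1,\infty].
\]
\end{lemma}

\begin{proof}
Set $d_{n+1}=d_n$, so that $P_{n+1}=P_n/2$. Let $x_0=1$ and $x_{j+1}=x_j+d_j$, and consider the probability measure
\[
\nu=\sum_{j=0}^n(P_j-P_{j+1})\delta_{x_j}+P_{n+1}\delta_{x_{n+2}} .
\]
For $j\le n$ we have $\nu[x_j,\infty)=P_j$. Since $d_iP_{i+1}=d_iP_i-d_{i+1}P_{i+1}$,
\[
\int(y-x_j)_+\dd\nu=\sum_{i=j}^nd_iP_{i+1}+d_{n+1}P_{n+1}=d_jP_j .
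\]
So the barycenter of $\nu$ on $[x_j,\infty)$ is $x_{j+1}$.

Choose the inputs independently as follows.
\begin{itemize}
\item $X_1$ is uniform on the points $(2i-1)2^{-n}$, $1\le i\le2^n$. These lie in $(0,x_1)$ and have mean $x_0$.
\item $X_2$ equals $x_{n+2}$ with probability $P_{n+1}$, and $0$ otherwise.
\item $X_3$ equals $x_j$ with probability $(P_j-P_{j+1})/(1-P_{n+1})$ for $1\le j\le n$, and $0$ otherwise.
\end{itemize}
Clearly $T(\cdot,n)$ fixes $X_1$ and $X_2$. The law of $X_3$ comes from $\nu$ by deleting the highest atom, lowering the lowest one and normalizing. Hence $0<\BE X_3<x_1$, and $x_j<\BE[X_3\mid X_3\ge x_j]<x_{j+1}$ for $1\le j<n$. Each split therefore separates one atom, and $n$ splits separate all $n+1$ of them. Thus $T(X_3,n)=X_3$.

The law of $Z$ is $\nu$ with the atom at $x_0$ spread out according to the law of $X_1$. It has $2^n+n+1$ atoms and mean $x_1$, and its rightmost cell of depth $j$ is $[x_j,\infty)$ for $1\le j\le n$. On the event $\{Z\ge x_n\}$ we have $T(Z,n)=x_{n+1}$ and $|Z-x_{n+1}|=d_n$. This gives $\err_n(Z)\ge P_nd_n$. Finally,
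\[
0\le X_i\le Z\le2d_0+2\sum_{j=1}^nd_j\mathbf 1_{\{Z\ge x_j\}},
\]
and Minkowski's inequality gives the bound on the norms.
\end{proof}

Geometric gaps $d_j$ produce the correct exponential rate, but then each of the $n+1$ scales contributes equally to the bound on the norm. We damp the intermediate scales, which costs only a constant factor in the error.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{t.rates}]
With the inputs of Lemma~\ref{l.chain} we have $X_\Delta=Z$ and $\widehat X_\Delta=T(Z,n)$, so the output error is $\err_n(Z)$. For $\theta\in[\frac12,1)$ and $\beta>0$, choose
\[
d_j=r^ja_j,\qquad r=\frac\theta{1-\theta},\qquad a_j=\big(1+\min(j,n-j)\big)^{-\beta},\qquad0\le j\le n.
\]
With $y_i=a_{i+1}/a_i$ we get $P_j=(1-\theta)^j\prod_{i<j}(1-\theta+\theta y_i)^{-1}$. Jensen's inequality and Hoeffding's lemma for a Bernoulli variable give
\[
y^\theta\le1-\theta+\theta y\le y^\theta\e^{(\log y)^2/8},\qquad y>0 .
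\]
Moreover $a_0=a_n=1$, and
\[
\sum_{i<n}(\log y_i)^2\le2\beta^2\sum_{k\ge1}\log^2\Big(1+\frac1k\Big)\le2\beta^2\sum_{k\ge1}\frac1{k(k+1)}=2\beta^2 .
\]
It follows that $P_j\le(1-\theta)^ja_j^{-1}$ and $P_n\ge(1-\theta)^n\e^{-\beta^2/4}$. Hence
\begin{equation}\label{e.chain}
\err_n(Z)\ge\e^{-\beta^2/4}\theta^n,\qquad\|X_i\|_q\le2\sum_{j=0}^n\big(r(1-\theta)^{1/q}\big)^ja_j^{1-1/q}.
\end{equation}

(a) Take $\theta=\rho_p$, $\beta=2p'$ and $q=p$. Then $r(1-\theta)^{1/p}=\theta(1-\theta)^{-1/p'}=1$, so $\|X_i\|_p\le4\sum_{k\ge1}k^{-2}<7$. Dividing the inputs by $7$ proves \eqref{e.lower}.

(b) Take $r=n^{1/(\alpha n)}$ and $\beta=4$. By convexity $n^{j/n}\le1+j$ for $0\le j\le n$. So for $q\ge2$,
\[
\|X_i\|_q\le7\sup_{j\ge0}(1+j)^{1/\alpha}2^{-j/q}\le C(\alpha)q^{1/\alpha},
\]
and therefore $\|X_i\|_{\psi_\alpha}\le C(\alpha)$. On the other hand, $\theta=\sqrt r/(2\cosh(\frac12\log r))$ and $\cosh z\le\e^{z^2/2}$, so
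\[
\theta^n\ge n^{1/(2\alpha)}2^{-n}\exp\Big(-\frac{(\log n)^2}{8\alpha^2n}\Big)\ge c(\alpha)r_n .
\]
Rescaling the inputs completes the proof.
\end{proof}

\begin{remark}
The base $\rho_p$ cannot be lowered even if the law is not allowed to depend on $n$. For $\frac12<\theta<\rho_p$, take $d_j=r^j$ for all $j\ge0$ and $\nu=\sum_{j\ge0}\theta(1-\theta)^j\delta_{x_j}$. This law has a finite $p$-th moment, because $r^p(1-\theta)<1$. We have $\int(y-x_j)_+\dd\nu=\theta^j$, so its barycenter on $[x_j,\infty)$ is again $x_{j+1}$. Thus $\err_n(\nu)=2\theta^{n+1}$ for every $n$.
\end{remark}

\begin{remark}\label{r.depth}
For $p=\infty$, the factor $|\gamma|+1$ in \eqref{e.rates} cannot be replaced by $o(|\gamma|)$. Let $U$ be uniform on $\{1,\dots,2^n\}$, and let $\xi$ be independent and uniform on $\{\pm\frac14\}$. Add $\xi$ to $U$ in $\ell\le2^n$ successive operations, and then subtract $U$. Since $T(U+\xi,n)=U$, the computed output is $0$, while the exact output is $\ell\xi$. The error is $\ell/4$. All paths have length at most $\ell+1$, and $2^{-n}\sum_s\sum_\gamma\sigma_sL_\gamma\le2$.
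\end{remark}

\section{The Optimal Rate for Log-Concave Inputs}\label{s.lc}
The examples of Section~\ref{s.lower} have gaps in their tails. Under Assumption~\ref{a.reg} the exact values $X_v$ have no such gaps. The variables $Z_v$ that are actually compressed are discrete, however, so we need an estimate that survives a small perturbation in $W_1$.

\begin{definition}
Let $\kappa>0$. An integrable $X$ is \emph{$\kappa$-regular} if $\BE|X-\BE X|\le2\kappa$ and the two functions $x\mapsto\e^{x/\kappa}\,\BP(\pm(X-\BE X)>x)$ are non-increasing on $[2\kappa,\infty)$.
\end{definition}

\subsection{Tails of the exact values}
The next proof is the standard tensorization of the $L^1$ Poincar\'e inequality; see Bobkov and Houdr\'e~\cite{BH} for a sharper form.

\begin{lemma}\label{l.regular}
Under Assumption~\ref{a.reg}, $X_v$ is $\kappa$-regular for every positive $\kappa\ge\sum_s\kappa_s\Gamma(s,v)$.
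\end{lemma}

\begin{proof}
Suppose that $\mu_s$ satisfies (ii), that $g$ is Lipschitz, and that $X_s'$ is an independent copy of $X_s$. Then
\[
\BE|g(X_s)-\BE g(X_s)|\le\BE|g(X_s)-g(X_s')|\le\int2F_s(1-F_s)|g'|\dd x\le\kappa_s\BE|g'(X_s)| .
\]
By Lemma~\ref{l.paths}, $X=X_v$ is a $\Gamma(s,v)$-Lipschitz function of the input $X_s$.

Condition on the inputs that satisfy (i). Write $\BE_*$ and $\BP_*$ for the conditional expectation and probability, and put $m_*=\BE_*X$. Then $|m_*-\BE X|\le\kappa$. Let $\BE_s$ denote integration over $X_s$ alone. By independence and telescoping, $\BE_*|Y-\BE_*Y|\le\sum_s\BE_*|Y-\BE_sY|$, where the sum runs over the remaining sources. So for every $C^1$ function $\phi$ with bounded derivative,
\begin{equation}\label{e.poincare}
\BE_*|\phi(X)-\BE_*\phi(X)|\le\kappa\,\BE_*|\phi'(X)| .
\end{equation}
The choice $\phi(y)=y$ gives $\BE_*|X-m_*|\le\kappa$. Hence $\BE|X-\BE X|\le2\kappa$, and $\BP_*(X>m_*+\kappa)\le\BE_*(X-m_*)_+/\kappa\le\frac12$.

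Now let $\phi$ also be bounded, non-decreasing and zero on $(-\infty,0]$, and put $g(x)=\BE_*\phi(X-x)$. For $x\ge\BE X+2\kappa$ we have $\BP_*(\phi(X-x)=0)\ge\frac12$, and so
\[
g(x)\le2\,\BE_*\big(g(x)-\phi(X-x)\big)_+=\BE_*|\phi(X-x)-g(x)|\overset{\eqref{e.poincare}}{\le}-\kappa g'(x).
\]
Thus $\e^{x/\kappa}g(x)$ is non-increasing on this range. Let $\phi$ increase to $\mathbf 1_{(0,\infty)}$ and average over the conditioning. The lower tail is treated in the same way.
\end{proof}

\subsection{Stability of the compression error}
As in \cite[Theorem~1.1]{BHSS}, we decompose the error along the iterated tail means. The additional ingredient is \eqref{e.geo}. It shows that a cell can contribute much to the error only if the tail beyond it decays correspondingly faster.

\begin{lemma}\label{l.stable}
Let $X$ be $\kappa$-regular, let $Z$ be integrable, and let $\delta$ be the $W_1$-distance between their laws. Then for all $n\ge1$,
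\[
\err_n(Z)\le250\,\kappa\,2^{-n}+16\,\delta .
\]
\end{lemma}

\begin{proof}
We may assume that $\BE X=0$ and $\kappa=1$. If $\delta\ge1$, then \eqref{e.trivial} gives $\err_n(Z)\le2(2+\delta)\le6\delta$. So assume $\delta<1$. Then $|\BE Z|\le1$ and $\BE|Z|\le3$. With $Z\sim\nu$, we prove that
\begin{equation}\label{e.half}
\err_{n-1}(\nu_+)\le125\cdot2^{-n}+8\delta .
\end{equation}
The argument does not depend on which cell receives a splitting point. Its mirror image therefore gives the same bound for $\nu_-$, and \eqref{e.rec} finishes the proof.

\emph{Step 1: decomposition.} Let $\bar F(x)=\BP(X>x)$ and $H(x)=\BP(Z>x)$, so that $\int|\bar F-H|=\delta$. Put $\omega_0=\BE Z$ and $\omega_{j+1}=\BE[Z\mid Z\ge\omega_j]$, and define
\[
I_j=[\omega_j,\omega_{j+1}),\quad d_j=\omega_{j+1}-\omega_j,\quad P_j=\nu[\omega_j,\infty),\quad M_j=\int_{\omega_j}^\infty H=P_jd_j .
\]
Let $J$ be the first index with $M_J\le4\delta$, or $J=n$ if there is no such index below $n$. For $j<J$ set
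\[
q_j=\frac{P_{j+1}}{P_j},\qquad w_j=\frac{M_{j+1}}{M_j},\qquad\epsilon_j=\frac1{M_j}\int_{I_j}(y-\omega_j)\dd\nu .
\]
Then
\begin{equation}\label{e.eps}
\epsilon_jM_j=\int_{I_j}(H-P_{j+1})\dd x=M_j-M_{j+1}-d_jP_{j+1},
\end{equation}
which says that $\epsilon_j+q_j+w_j=1$. Let
\[
\tau_j=2\sqrt{q_jw_j}\le1-\epsilon_j,\qquad S_j=\prod_{i<j}\tau_i\le1 .
\]
Since $\epsilon_jS_j\le S_j-S_{j+1}$, we have $\sum_{j<J}\epsilon_jS_j\le1$. Since $M_jP_j=4^{-j}S_j^2M_0P_0$ and $M_0\le\BE|Z|\le3$,
\begin{equation}\label{e.M}
M_j=\sqrt{M_jP_jd_j}\le2^{-j}S_j\sqrt{3d_j}.
\end{equation}

Write $\Sigma=\sum_{j<J}S_jd_j$. For $j<\min(J,n-1)$ the cell $I_j$ has depth $j+2\le n$, and $\int_{I_j}(\omega_{j+1}-y)\dd\nu=M_{j+1}\le M_j$. By \eqref{e.geo}, it contributes at most $2^{j+2-n}M_j\sqrt{\epsilon_j}$ to the left-hand side of \eqref{e.half}. By \eqref{e.M} and the Cauchy--Schwarz inequality, these cells together contribute at most
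\[
2^{2-n}\sum_{j<J}S_j\sqrt{3d_j\epsilon_j}\le2^{2-n}\sqrt{3\Sigma}.
\]
One unbounded cell remains, and we apply \eqref{e.trivial} at its left endpoint. If $J<n$, it contributes at most $2M_J\le8\delta$. If $J=n$, it contributes at most $2M_{n-1}\le2^{2-n}\sqrt{3\Sigma}$. Since $8\sqrt{228}<125$, it is enough to show that $\Sigma\le76$.

\emph{Step 2: the gaps are bounded.} Let $j<J$ and $\ell_j=1+(2-\omega_j)_+$. Regularity gives $\bar F(x+h)\le\e^{-h}\bar F(x)$ for $x\ge2$ and $h\ge0$. Using $M_j>4\delta$, we get
\[
\int_{\omega_j+\ell_j}^\infty H\le\delta+\e^{-1}\int_{\omega_j}^\infty\bar F\le\delta+\e^{-1}(M_j+\delta)\le\tfrac34M_j .
\]
Hence $\ell_jP_j\ge\int_{\omega_j}^{\omega_j+\ell_j}H\ge M_j/4$, that is, $d_j\le4\ell_j$. As $\omega_0\ge-1$, all these gaps are at most $16$. The indices with $\omega_j<2$ therefore contribute at most $3+16=19$ to $\Sigma$. For the other indices $d_j\le4$.

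\emph{Step 3: $S_j$ decays exponentially in $\omega_j$.} Let $j<J$ with $\omega_j\ge2$. Put $\delta_j=\int_{I_j}|\bar F-H|$, and let $I'$ and $I''$ be the left and right halves of $I_j$. We have $H\ge P_{j+1}$ on $I_j$, and $\int_{I''}\bar F\le\e^{-d_j/2}\int_{I'}\bar F$. So \eqref{e.eps} gives
\[
\epsilon_jM_j\ge\int_{I'}H-\int_{I''}H\ge\tanh\Big(\frac{d_j}4\Big)\int_{I_j}\bar F-\delta_j\ge\tanh\Big(\frac{d_j}4\Big)(1-w_j)M_j-2\delta_j .
\]
Note that $\tanh z\ge3z/4$ on $[0,1]$. If $w_j\le\frac45$, we obtain
\begin{equation}\label{e.tau}
\tau_j\le\e^{-\epsilon_j}\le\exp\Big(-\frac{d_j}{30}+\frac{2\delta_j}{M_j}\Big).
\end{equation}
If $w_j>\frac45$, then $\tau_j\le2\sqrt{w_j(1-w_j)}\le\frac45\le\e^{-4/30}$, so $\tau_j$ is again at most the right-hand side of \eqref{e.tau}.

The $I_j$ are disjoint and $M_j>4\delta$, so the terms $2\delta_j/M_j$ sum to at most $\frac12$. Let $j_0<J$ be the first index with $\omega_{j_0}\ge2$, if there is one. Then $S_j\le\e^{1/2}\e^{-(\omega_j-\omega_{j_0})/30}$ for $j_0\le j<J$. Since $d_j\le4$,
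\[
\sum_{j_0\le j<J}S_jd_j\le\e^{1/2+4/30}\int_0^\infty\e^{-x/30}\dd x\le57 .
\]
Together with Step 2 this gives $\Sigma\le76$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.lc}]
Let $y_v=\BE|X_v-\widehat X_v|$ and $z_v=250\cdot2^{-n}\sum_s\kappa_s\Gamma(s,v)$. Lemmas~\ref{l.regular} and~\ref{l.stable} give $y_s\le z_s$ at the sources, and $\err_n(Z_v)\le z_v+16\,\BE|X_v-Z_v|$ elsewhere. By \eqref{e.y},
\[
y_v\le z_v+17L_v\sum_{u\in\inn(v)}y_u .
\]
Lemma~\ref{l.paths}, with $17L_v$ in place of $L_v$, yields
\[
y_\Delta\le\frac{250}{2^n}\sum_{s\in\SFS}\sum_{\gamma\in\SFP(s,\Delta)}\kappa_sL_\gamma\sum_{i=0}^{|\gamma|}17^i .
\]
The last sum is at most $\frac{17}{16}17^{|\gamma|}$, and $250\cdot\frac{17}{16}<270$.
\end{proof}

\section{Error Bounds for the Euler--Maruyama Scheme}\label{s.em}
Fix a horizon $t_*>0$, and let $\Delta t=t_*/N$ and $t_k=k\Delta t$. Suppose that $a(t,\cdot)$ and $b(t,\cdot)$ are $K$-Lipschitz and that $|a(t,0)|,|b(t,0)|\le K$ for all $t\le t_*$. Put
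\[
f_k(y,\xi)=y+a(t_k,y)\Delta t+b(t_k,y)\sqrt{\Delta t}\,\xi .
\]
Let $\xi_0,\xi_1,\dots$ be independent standard Gaussian variables, and let $\widehat\xi_k=T(\xi_k,n)$. Starting from $Y_0=\widehat Y_0=y_0\in\BR$, define
\[
Y_{k+1}=f_k(Y_k,\xi_k),\qquad Z_k=f_k(\widehat Y_k,\widehat\xi_k),\qquad\widehat Y_{k+1}=T(Z_k,n).
\]

\begin{theorem}\label{t.em}
There is $C=C(K,t_*,y_0)$ such that, for all $n\ge1$ and $0\le k\le N$,
\[
\BE|Y_k-\widehat Y_k|\le C\,k\,\e^{C\sqrt n}\,2^{-n}.
\]
\end{theorem}

\begin{proof}
We first bound the moments. For $p\ge2$ and $u,w\in\BR$, Jensen's inequality and Gaussian hypercontractivity~\cite{Nelson} give
\[
\|u+w\widehat\xi_k\|_p^2\le\|u+w\xi_k\|_p^2\le u^2+(p-1)w^2 .
\]
Hence $\|f_k(y,\widehat\xi_k)\|_p^2\le y^2+Cp\,\Delta t\,(1+y^2)$. Condition on $\widehat Y_k$, which is independent of $\widehat\xi_k$, and use Minkowski's inequality in $L^{p/2}$. This gives
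\[
1+\|\widehat Y_{k+1}\|_p^2\le1+\|Z_k\|_p^2\le(1+Cp\,\Delta t)\big(1+\|\widehat Y_k\|_p^2\big).
\]
So $\|Z_k\|_p$ and $\|\widehat Y_k\|_p$ are at most $\e^{Cp}$, and the same is true of $\|\xi_k\|_p$. By \eqref{e.pierce} with $p=2\sqrt n$, both $\err_n(Z_k)$ and $\err_n(\xi_k)$ are at most $\eta:=C\e^{C\sqrt n}2^{-n}$.

Now let $D_k=Y_k-\widehat Y_k$. There are functions $A_k,B_k$ of $\xi_0,\dots,\xi_{k-1}$, bounded by $K$, such that
\[
Y_{k+1}-Z_k=D_k\big(1+A_k\Delta t+B_k\sqrt{\Delta t}\,\xi_k\big)+b(t_k,\widehat Y_k)\sqrt{\Delta t}\,(\xi_k-\widehat\xi_k).
\]
Given $\xi_0,\dots,\xi_{k-1}$, the factor multiplying $D_k$ has $L^2$-norm at most
\[
\big((1+K\Delta t)^2+K^2\Delta t\big)^{1/2}\le1+C\Delta t .
\]
Therefore $\BE|D_{k+1}|\le(1+C\Delta t)\BE|D_k|+C\eta$. Iterating from $D_0=0$ proves the theorem.
\end{proof}

\begin{remark}
Under a symmetry assumption on $a$ and $b$, \cite[Theorem~1.2]{HSS} states the bound $c\,\e^{c'k\sqrt{n\Delta t}}2^{-n}$, which is exponential in $\sqrt N$ at the final time. There each time step is divided into three vertices, and the noise term is compressed separately. Theorem~\ref{t.em} concerns the graph with one vertex per step. For that graph it shows that the exponential growth does not occur. Bounds polynomial in $N$ for optimal quantizers are due to Pag\`es and Sagna~\cite{PS}.
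\end{remark}

\section{Discussion}\label{s.disc}
The proof of Theorem~\ref{t.main} uses only two properties of the compression: it is a conditional expectation, and it satisfies Lemma~\ref{l.Lambda}(i). The loss relative to the rate $2^{-n}$ in Theorem~\ref{t.rates} is a feature of mean splitting at a fixed depth. In the examples of Section~\ref{s.lower} the upper tail receives only $n$ of the $2^n$ available atoms. For heavy-tailed inputs this suggests letting the depth vary from cell to cell.

\subsection{Future work}
We have not determined the best dependence on the depth in Theorem~\ref{t.lc}. For Gaussian inputs, Theorem~\ref{t.rates}(b) is linear in the path length at the price of a factor $n^{1/4}$. Theorem~\ref{t.lc} removes that factor at the price of $17^{|\gamma|}$. We do not know whether both prices can be avoided at once, nor whether the factor $\e^{C\sqrt n}$ in Theorem~\ref{t.em} is necessary.

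\begin{thebibliography}{99}
\bibitem{HSS} K.~O. Hallqvist Elias, M.~Selby and P.~Stanley-Marbell. Distributional computational graphs: error bounds. arXiv:2601.16250, 2026.

\bibitem{BHSS} B.~A. Bilgin, O.~Hallqvist Elias, M.~Selby and P.~Stanley-Marbell. Quantization of probability distributions via divide-and-conquer: convergence and error propagation under distributional arithmetic operations. arXiv:2505.15283, 2025. Results are cited as quoted in~\cite{HSS}.

\bibitem{Dubins} L.~E. Dubins. On a theorem of Skorohod. \emph{Ann. Math. Statist.} 39 (1968), 2094--2097.

\bibitem{Simons} G.~Simons. A martingale decomposition theorem. \emph{Ann. Math. Statist.} 41 (1970), 1102--1104.

\bibitem{Rote} G.~Rote. The convergence rate of the sandwich algorithm for approximating convex functions. \emph{Computing} 48 (1992), 337--361.

\bibitem{ZRW} Z.~Zhang, A.~Ramdas and R.~Wang. On the existence of powerful p-values and e-values for composite hypotheses. \emph{Ann. Statist.} 52 (2024), 2241--2267.

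\bibitem{ZL} Z.~Zhang and H.~Luo. Stabilizing the splits through minimax decision trees. arXiv:2502.16758, 2025.

\bibitem{PS} G.~Pag\`es and A.~Sagna. Recursive marginal quantization of the Euler scheme of a diffusion process. \emph{Appl. Math. Finance} 22 (2015), 463--498.

\bibitem{GL} S.~Graf and H.~Luschgy. \emph{Foundations of Quantization for Probability Distributions}. Lecture Notes in Mathematics 1730, Springer, 2000.

\bibitem{BH} S.~G. Bobkov and C.~Houdr\'e. Isoperimetric constants for product probability measures. \emph{Ann. Probab.} 25 (1997), 184--205.

\bibitem{Nelson} E.~Nelson. The free Markoff field. \emph{J. Funct. Anal.} 12 (1973), 211--227.
\end{thebibliography}

\end{document}
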